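# The optimal strength of linearizations of 0-1 quadratic programs under branching

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how strong a linearization of an unconstrained 0-1 quadratic program can be at all nodes of an enumeration tree. The linearization may depend arbitrarily on the quadratic coefficients, but not on the linear ones, and its auxiliary variables are continuous. Gaps are measured relative to the range of the objective on the node. At a node with $k$ free variables, the worst-case gap of the level-1 reformulation-linearization technique (RLT) has order $\sqrt{k}$. For $n$ variables and integer quadratic coefficients bounded by $Q_{\max}$, we reduce the gap to at most $2k^{1/4}$ at every node by adding $O(n\log(nQ_{\max}))$ variables and constraints. Our main result is that the exponent $1/4$ is optimal. For each $\varepsilon>0$ there are $\delta>0$ and quadratic functions, in at most $k^{12}$ variables, for which every linearization of size at most $\exp(k^{\delta})$ has gap at least $k^{1/4-\varepsilon}$ for some linear term and some node with $k$ free variables. The semidefinite gap is always below 2.

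*Keywords:* 0-1 quadratic program; Linearization; Branch-and-bound; Extended formulation

## 1. Introduction

A linearization of a 0-1 quadratic program is written once and then solved many times, with different variables fixed at different nodes of an enumeration tree. Its value depends on its size and on the bounds that it gives at all of these nodes.

Two classical constructions serve as reference points. Glover [10] uses one continuous variable for the product of each binary variable with a linear function. The level-1 reformulation-linearization technique (RLT) of Adams and Sherali [2,18] uses one for each pair of binary variables. Adams, Forrester, and Glover [1] showed that the first construction attains the root bound of the second when its constraints are tailored to the objective. They also observed that strength can be lost once variables are fixed. Their work raises a basic question: how much strength can tailoring provide if that strength must survive branching?

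At the root alone, tailoring is very powerful. One can convexify the objective as in Billionnet and Elloumi [5], and then approximate the convex function by the polyhedra of Ben-Tal and Nemirovski [4]. But the appropriate convexification depends on the set of free variables, and there are exponentially many such sets.

We measure the gap at a node against the range of the objective on that node. Boland et al. [6], answering a question of Luedtke et al. [12], obtained estimates which show that the worst relative gap of the level-1 RLT has order $\sqrt{k}$ when $k$ variables are free. Grothendieck's inequality gives the semidefinite relaxation a constant relative gap, as in Alon and Naor [3].

We show that tailored linearizations lie between the two, with exponent exactly $1/4$. Our linearizations may depend on the quadratic coefficients in any manner. They introduce no integer variables and must serve all linear terms.

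* For integer coefficients, an explicit linearization has relative gap at most $2k^{1/4}$ at every node (Theorem 1). When the coefficients are polynomially bounded, it adds only $O(n\log n)$ variables and constraints to the level-1 RLT.
* For certain quadratic functions in polynomially many variables, no linearization of size $\exp(k^{\delta})$ achieves a relative gap below $k^{1/4-\varepsilon}$ at all nodes with $k$ free variables (Theorem 3). Here $\delta>0$ depends on $\varepsilon$. The linearization may have arbitrary real coefficients and need not be efficiently constructible.

Thus, as measured by this exponent, a formulation of essentially the RLT size is as strong as any of polynomial size, and none of them matches the semidefinite bound.

Our lower bound starts from the factorization argument of Yannakakis [20]. The approximation bounds in [7,8,9,11] concern one polyhedron that must serve many quadratic objectives, and so do not address a polyhedron built for a given quadratic function. Pelleriti and Pokutta [15] recently obtained exponential bounds for constant-factor approximation of problems with a fixed structure. Those bounds hold for semidefinite programs as well. Here we need a polynomial factor, in a setting where a small semidefinite program achieves a constant. To our knowledge, no earlier result excluded a constant relative gap for tailored linearizations of polynomial size.

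The construction in Section 3 squares the linear functions in Glover's products and uses the RLT to bound the squares. The analysis in Section 4 hides many small quadratic functions among the nodes of one large function. It then exhibits a signed weighting of binary points that every small linearization must nearly respect.

## 2. Mathematical background

We consider the problem

$$\text{QP: minimize } l(x)+q(x)\quad\text{subject to } x\in\{0,1\}^n,$$

where $l$ is linear and

$$q(x)=x^TQx=\sum_{j=1}^n g_j(x)x_j,\qquad g_j(x)=\sum_{i=1}^nQ_{ij}x_i .$$

The matrix $Q$ is symmetric with zero diagonal.

### 2.1. Linearizations and relative gaps

A *linearization* of $q$ is a polyhedron $P$ in variables $(x,\zeta,w)$, on which $0\le x\le 1$, such that

$$\min\{\zeta:(x,\zeta,w)\in P\}=q(x)\quad\text{for every binary }x.$$

Its *size* is its number of inequalities. Any number of equations and continuous variables $w$ is permitted. The same $P$ is used for all $l$. This requirement is natural when $q$ is part of a larger model, since dualizing side constraints changes the linear term.

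A *node* leaves a set $F$ of variables free and fixes the others to binary values. Its *center* has $x_j=1/2$ for $j\in F$. Let $v_{\min}$ and $v_{\max}$ be the extreme values of $l+q$ over the binary points of the node. Let $v_P$ be the minimum of $l(x)+\zeta$ over $P$ under the fixings. The *relative gap* is

$$\frac{v_{\min}-v_P}{v_{\max}-v_{\min}},$$

with $0/0$ read as $0$.

Write $Q_F$ for the principal submatrix on $F$, and put $\|Q_F\|=\max\{s^TQ_Fs':s,s'\in\{-1,1\}^F\}$. For every $l$,

$$v_{\max}-v_{\min}\ge \tfrac14\|Q_F\|. \tag{1}$$

Indeed, substituting $x_F=(\mathbf 1+s)/2$ turns the objective into $s^TQ_Fs/4$ plus an affine function. Averaging over $s$ and $-s$ removes the linear part without increasing the range. A multilinear function has the same extreme values on a box as on its vertices. Finally, $s^TQ_Fs'$ is the difference of the values of the quadratic form at $(s+s')/2$ and $(s-s')/2$.

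### 2.2. The RLT and the semidefinite bound

The level-1 RLT uses variables $w_{ij}=w_{ji}$, with $w_{jj}=x_j$, and the constraints

$$\max\{0,x_i+x_j-1\}\le w_{ij}\le\min\{x_i,x_j\}\quad\forall (i,j). \tag{2}$$

As in [1], $\lfloor\cdot\rfloor_L$ denotes the substitution of $w_{ij}$ for each product $x_ix_j$. Define $\Sigma_{ij}=w_{ij}-x_ix_j$. At a node, (2) implies that

$$|\Sigma_{ij}|\le\tfrac14,\qquad \Sigma_{ij}=0\ \text{ unless } i,j\in F,\qquad \lfloor q(x)\rfloor_L-q(x)=\langle Q,\Sigma\rangle. \tag{3}$$

By [6], $\sum_{i,j\in F}|Q_{ij}|=O(\sqrt{|F|})\|Q_F\|$, and random signs attain this order. This gives the relative gap of the RLT stated in the introduction. The concise formulations of [1] are dominated by the RLT.

We use Grothendieck's inequality in its factorization form [3,17]. For symmetric $Q_F$ it provides a nonnegative diagonal matrix $D$ with

$$-D\preceq Q_F\preceq D,\qquad \operatorname{tr}D\le 1.79\,\|Q_F\|. \tag{4}$$

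If $\Sigma\succeq0$ is imposed, then $|\langle Q,\Sigma\rangle|\le \operatorname{tr}D/4$. By (1), the semidefinite relative gap is at most $1.79$ at every node.

We also use the theorem of Ben-Tal and Nemirovski [4], stated for symmetric $2\times2$ matrices. For $0<\eta\le1/2$ there is a cone $\mathcal C_\eta$ that is the projection of an explicit linear system with $O(\log(1/\eta))$ variables and constraints. It contains all positive semidefinite matrices, and each $X\in\mathcal C_\eta$ has $\operatorname{tr}X\ge0$ and smallest eigenvalue at least $-\eta\operatorname{tr}X/2$.

## 3. Combining Glover's products with the RLT

Let $Q$ be integral, with entries bounded in absolute value by $Q_{\max}\ge 1$. Put $G=nQ_{\max}$ and $\eta=10^{-4}(1+G^2)^{-2}$.

Glover's inequalities multiply $x_j$ and $1-x_j$ by linear bounds on $g_j(x)$. We multiply them instead by the squares $(g_j(x)-\gamma)^2$, for all real $\gamma$. Products of convex constraints with binary factors appear in Stubbs and Mehrotra [19]. Here they give the following formulation.

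$$
\begin{aligned}
\text{GS: minimize}\quad & l(x)+\zeta\\
\text{subject to}\quad & (2),\qquad \zeta=\textstyle\sum_j z_j,\qquad x\text{ binary},\\
& z_j=\lfloor g_j(x)x_j\rfloor_L,\qquad t_j^0+t_j^1=\lfloor g_j(x)^2\rfloor_L &&\forall j,\\
& \begin{pmatrix}x_j&z_j\\ z_j&t_j^1\end{pmatrix}\in\mathcal C_\eta,\qquad
\begin{pmatrix}1-x_j&g_j(x)-z_j\\ g_j(x)-z_j&t_j^0\end{pmatrix}\in\mathcal C_\eta &&\forall j.
\end{aligned}
$$

The proof below passes from $Q$ to a weighted square of $Q$. A related comparison, through stars in a graph, is used by O'Donnell and Schramm [14].

**Theorem 1.** *For integral $Q$, the continuous relaxation of GS is a linearization of $q$ that adds $O(n\log(nQ_{\max}))$ variables and constraints to the level-1 RLT. At every node with a free set $F$ of size $k$, all of its feasible points satisfy*

$$|\zeta-q(x)|\le\tfrac12k^{1/4}\|Q_F\|.$$

*Consequently, the relative gap is at most $2k^{1/4}$ for every $l$.*

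**Proof.** The size follows from the choice of $\eta$. For binary $x$, (2) forces $\zeta=q(x)$. The values $t_j^1=g_j(x)^2x_j$ and $t_j^0=g_j(x)^2(1-x_j)$ then make both matrices positive semidefinite. Hence we have a linearization.

Consider a feasible point at the node. Given $j$ and a real $\beta$, let $\gamma$ be the value of $g_j(x)+\beta x_j$ at this point. Evaluate the quadratic form of the first matrix at $(\beta-\gamma,1)$ and that of the second at $(-\gamma,1)$. The sum is $\lfloor(g_j(x)+\beta x_j-\gamma)^2\rfloor_L$. The two traces total at most $1+G^2$, and both vectors have squared length at most $2(1+G^2)(1+\beta^2)$. Therefore

$$(Q\Sigma Q)_{jj}+2\beta(Q\Sigma)_{jj}+\beta^2\Sigma_{jj}\ge-10^{-4}(1+\beta^2).$$

Applying this to $\pm\beta$ and using (3), we obtain

$$2|(Q\Sigma)_{jj}|\le0.261\,\beta+(Q\Sigma Q)_{jj}/\beta\qquad\text{for all }\beta\ge0.1. \tag{5}$$

By (3), we may restrict $Q$ and $\Sigma$ to the indices of the nonzero columns of $Q_F$. There are at most $\|Q_F\|$ such indices, because each has $\mathbb E|(Q_Fs)_j|\ge1$ for uniform signs $s$. Adding $0.1$ to the diagonal in (4) gives a matrix $D$ on these indices with $D_{jj}\ge0.1$, $-D\preceq Q\preceq D$, and $\operatorname{tr}D\le1.9\|Q_F\|$.

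The matrix $(D^{-1/2}QD^{-1/2})^2$ has operator norm at most 1, and hence Frobenius norm at most $\sqrt k$. By the Cauchy–Schwarz inequality,

$$\sum_j\frac{(Q\Sigma Q)_{jj}}{D_{jj}}=\langle QD^{-1}Q,\Sigma\rangle\le\frac14\sum_{i,j}|(QD^{-1}Q)_{ij}|\le\frac{\sqrt k}{4}\operatorname{tr}D .$$

Summing (5) with $\beta=k^{1/4}D_{jj}$ yields

$$2|\langle Q,\Sigma\rangle|\le0.511\,k^{1/4}\operatorname{tr}D\le k^{1/4}\|Q_F\|.$$

Multilinearity gives $l(x)+q(x)\ge v_{\min}$, so the last assertion follows from (1). □

The error estimate holds at every feasible point, so it remains true when side constraints are appended.

**Example 3.1.** Let $Q$ be a symmetric conference matrix, so that its off-diagonal entries are $\pm1$ and $Q^2$ is $n-1$ times the identity. At the center of the root, the RLT permits $\Sigma_{ij}=-Q_{ij}/4$ for $i\ne j$, an error of $n(n-1)/4$. In GS we have $\sum_j(Q\Sigma Q)_{jj}\le n(n-1)/4$. Taking $\beta=\sqrt{n-1}$ in (5) bounds the error by $0.26\,n^{3/2}$.

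## 4. Limits on the strength of linearizations

This section shows that the exponent in Theorem 1 cannot be lowered. A strong linearization would express certain quadratic functions as short sums of products, in which one nonnegative factor depends on the node and the other on the binary point. We construct a test function $W$ that has a large negative correlation with these quadratic functions, but with no such product.

Notation is chosen afresh in this section. The integer $K$ is sufficiently large, and $C$ denotes an absolute constant that may change between occurrences. Unless stated otherwise, expectations and norms $\|\cdot\|_p$ refer to uniform distributions. We use the following standard results.

* *Hypercontractivity* [13, Chapter 9]. If $g$ is a real function on a Boolean cube with Fourier coefficients $\hat g(U)$, then
$$\|g\|_p^2\le\sum_U(p-1)^{|U|}\hat g(U)^2\quad(p\ge2),\qquad \sum_U\sigma^{|U|}\hat g(U)^2\le\|g\|_{1+\sigma}^2\quad(0\le\sigma\le1).$$
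* *Orthogonal decomposition* [13, Chapter 8]. A function on a product probability space is an orthogonal sum of components $\phi^U$. Each $\phi^U$ depends only on the coordinates in $U$ and has mean zero in each of them. Its *degree* is $|U|$.
* *Rosenthal's inequality* [16]. For independent mean-zero Euclidean vectors $X_j$ and $p\ge2$,
$$\Big\|\sum_jX_j\Big\|_p\le Cp\Big[\Big(\sum_j\mathbb E|X_j|^2\Big)^{1/2}+\Big(\sum_j\mathbb E|X_j|^p\Big)^{1/p}\Big].$$

### 4.1. The instance and the test function

Put $m=K^{10}$ and $\theta=K^{-1/4}$. Let $V$ be the disjoint union of sets $L$ and $R$, each of size $K$. A *slot* is a pair $(j,c)\in V\times[m]$. Each slot has $4K$ binary variables, whose sum is denoted by $y_{jc}$. Given signs $S_{ic,jc'}=S_{jc',ic}$ for $i\in L$ and $j\in R$, define

$$q(x)=-2\sum_{i\in L,\ j\in R}\ \sum_{c,c'\in[m]}S_{ic,jc'}\,y_{ic}\,y_{jc'}. \tag{6}$$

Thus $n=8K^{12}$, and $Q$ has entries in $\{0,\pm1\}$.

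Let $\mathbb G$ be the group $\mathbb Z_{4K+1}^{V\times[m]}$, with unit vectors $\mathbf e_{jc}$. A vector $a\in[m]^V$ selects one slot for each $j\in V$. It determines the $K\times K$ matrix $S^a_{ij}=S_{ia_i,ja_j}$. For $J\subseteq V$ and $h\in\{0,1\}^J$, write

$$h^a=\sum_{j\in J}h_j\mathbf e_{ja_j},\qquad s_j=2h_j-1 .$$

Given $a$, a set $J\subseteq R$, a slot $(i,c)$ with $i\in L$, and $\sigma=\pm1$, define an operator on functions on $\mathbb G$ by

$$N^\sigma_{ic}f(y)=\mathbb E_{h\in\{0,1\}^J}\big[\omega(h)f(y+h^a)\big],$$

$$\omega(h)=\prod_{j\in J}(1+\sigma\theta S_{ic,ja_j}s_j)-1-\sigma\theta\sum_{j\in J}S_{ic,ja_j}s_j .$$

The product is nonnegative and has mean 1. Hence $\omega\ge-K$ and $\mathbb E|\omega|\le K$.

**Lemma 1.** *The signs can be chosen so that the following hold.*

*(a) At least half of the matrices $S^a$ have operator norm at most $10\sqrt K$.*

*(b) Each $m\times m$ block $(S_{ic,jc'})_{c,c'}$ has operator norm at most $10\sqrt m$.*

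*(c) For all $a,J,i,\sigma$, and $f$, and likewise with $L$ and $R$ exchanged,*

$$\|\mathbb E_cN^\sigma_{ic}f\|_2\le K^{-2}\|f\|_2,\qquad \mathbb E_c\|N^\sigma_{ic}f\|_2^2\le2K^{-1}\|f\|_2^2 .$$

**Proof.** Choose the signs independently and uniformly. Hoeffding's inequality over two $1/4$-nets shows that a random $r\times r$ sign matrix has norm above $10\sqrt r$ with probability at most $e^{-r}$. So (a) and (b) hold with probability tending to 1.

For (c), the operator $N^\sigma_{ic}$ multiplies a character $\chi$ of $\mathbb G$ by

$$n_c=\sum_{U\subseteq J,\ |U|\ge2}(\sigma\theta)^{|U|}\Big(\prod_{j\in U}S_{ic,ja_j}\Big)\,\mathbb E_h\Big[\chi(h^a)\prod_{j\in U}s_j\Big].$$

The variables $n_1,\dots,n_m$ are independent, have mean zero, and satisfy $|n_c|\le K$. Parseval's identity bounds their second moments by $\theta^4=1/K$. By Hoeffding's inequality, $|\mathbb E_cn_c|\le K^{-2}$ and $\mathbb E_c|n_c|^2\le2/K$, except with probability $C\exp(-m/(CK^6))$. Only the values $\chi(\mathbf e_{ja_j})$ for $j\in J$ matter, so there are $\exp(O(K\log K))$ cases. A union bound and Parseval's identity on $\mathbb G$ give (c). □

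Fix such signs. We use (b) in the form

$$\mathbb E_c\big(\mathbb E_{c'}S_{ic,jc'}v_{c'}\big)^2\le100\,m^{-1}\,\mathbb E_{c'}v_{c'}^2\qquad\forall v\in\mathbb R^m, \tag{7}$$

and in its transposed form.

For $I\subseteq V$, let $I_L=I\cap L$ and $I_R=I\cap R$. With $i$ ranging over $I_L$ and $j$ over $I_R$, the test function is

$$W=\sum_i\Big[\prod_j(1+\theta S^a_{ij}s_is_j)-1\Big]+\sum_j\Big[\prod_i(1+\theta S^a_{ij}s_is_j)-1\Big]-\theta\sum_{i,j}S^a_{ij}s_is_j. \tag{8}$$

Each product is a probability density that aligns the signs with one row or column of $S^a$. The last sum removes the double counting of pairs. The function $W$ is even in $s$, and

$$W\ge-K^2,\qquad \mathbb E_hW=0,\qquad\mathbb E_h|W|\le2K^2,\qquad\mathbb E_h[Ws_is_j]=\theta S^a_{ij}\quad(i\in I_L,\ j\in I_R). \tag{9}$$

### 4.2. Moment estimates

Fix $I$. Let $\mathsf E_j$ be the operator that averages over $a_j$, and put $\Delta_j=1-\mathsf E_j$ and $\mathsf E_J=\prod_{j\in J}\mathsf E_j$. We begin with an extrapolation device.

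**Lemma 2.** *For each integer $d\ge1$ there is a signed measure $\kappa_d$ on $[1/(4d^2),1]$, of total variation at most 2, such that $\int u\,\mathrm d\kappa_d=u(0)$ for all polynomials $u$ of degree at most $d$.*

**Proof.** Markov's inequality for polynomials gives $|u'|\le2d^2\max_{[0,1]}|u|$ on $[0,1]$. Hence $\max_{[0,1]}|u|\le2\max_{[1/(4d^2),1]}|u|$. Apply the Hahn–Banach and Riesz representation theorems to evaluation at 0. □

Call a Euclidean-valued function $\phi$ on $[m]^I$ *tame* if $|\phi|\le K^3$ and, for every $d\ge 0$, its part of degree above $d$ has $L^2$ norm at most $K^32^{-d/2}$.

**Lemma 3.** *If the functions $\phi_j$, $j\in I$, are tame and $p\ge2$, then*

$$\Big\|\sum_j\Delta_j\phi_j\Big\|_p\le Cp^3(\log K)^2\,\Big\|\Big(\sum_j|\phi_j|^2\Big)^{1/2}\Big\|_p+1 .$$

**Proof.** Put $\Phi=\sum_j\Delta_j\phi_j$ and $\Phi_*=(\sum_j|\phi_j|^2)^{1/2}$. For $0<\tau\le1$, let $J$ contain each element of $I$ independently with probability $\tau$, and set

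$$\Phi_\tau=\tau^{-1}\sum_{J}\Pr(J)\sum_{j\in J}\Delta_j\mathsf E_{J\setminus\{j\}}\phi_j .$$

Once $J$ and the coordinates outside $J$ are fixed, the inner summands are independent and have mean zero. Both terms in the bracket of Rosenthal's inequality are then at most $2(\mathsf E_J\Phi_*^p)^{1/p}$. Thus $\|\Phi_\tau\|_p\le Cp\tau^{-1}\|\Phi_*\|_p$.

A component $\phi_j^U$ survives in the inner sum exactly when $J\cap U=\{j\}$. So $\Phi_\tau^U=(1-\tau)^{|U|-1}\Phi^U$ for $U\neq\emptyset$, and both functions have mean zero. It follows that $\Phi-\int\Phi_\tau\,\mathrm d\kappa_d(\tau)$ has no components of degree at most $d$. By tameness, its $L^2$ norm is at most $6K^42^{-d/2}$ and its supremum is at most $12K^4$. Its $L^p$ norm is therefore at most $12K^42^{-d/p}$. Take $d=\lceil p\log_2(12K^4)\rceil$. □

For $f:\mathbb G\to[0,1]$, $i\in I_L$, $j\in I_R$, and $c\in[m]$, define

$$\psi_{ic,j}(a,y)=S_{ic,ja_j}\,\mathbb E_{h\in\{0,1\}^{I_R}}[s_jf(y+h^a)],\qquad
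\varphi_{ij}(a,z)=S^a_{ij}\,\mathbb E_{h\in\{0,1\}^{I}}[s_is_jf(z+h^a)].$$

**Lemma 4.** *For every even $p\ge6$, each of the functions*

$$\sum_j\Delta_j\psi_{ic,j},\qquad\sum_{i,j}\Delta_i\Delta_j\varphi_{ij},\qquad\Theta=\sum_{i,j}\mathsf E_i\mathsf E_j\varphi_{ij}$$

*has $L^p$ norm at most $(p\log K)^C$ on $[m]^I\times\mathbb G$.*

**Proof.** *The first two functions.* Fix the point of $\mathbb G$. The value $f(z+h^a)$ depends on $(a_t,h_t)$ only through $h_ta_t\in\{0\}\cup[m]$. Averaging a mean-zero function of $h_ta_t$ over $h_t$ multiplies its $L^2$ norm by at most $2^{-1/2}$. In a product, the factor for degree $d$ is at most $2^{-d/2}$. Apply this after conditioning on the one or two positions whose signs appear in $\psi_{ic,j}$ or $\varphi_{ij}$. The parts of these functions of degree above $d$ then have norm at most $2\cdot2^{-d/2}$. The operators $\Delta_j$ preserve this bound, so the functions to which we now apply Lemma 3 are tame.

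Bessel's inequality gives $\sum_j\psi_{ic,j}^2\le1$ and $\sum_{i,j}\varphi_{ij}^2\le1$. The first bound follows directly from Lemma 3. For the second, apply Lemma 3 over $j$ to the vectors $(\varphi_{ij})_i$, and then over $i$ to the scalars $\sum_j\Delta_j\varphi_{ij}$.

*Smoothing $\Theta$.* Write $\partial_{\mathbf e}u(y)=u(y+\mathbf e)-u(y)$. Let $f_{ij}(a,z)$ be the mean of $f(z+h^a)$ over $h\in\{0,1\}^{I\setminus\{i,j\}}$. Then $|\Theta|\le K^2$ and

$$\Theta=\tfrac14\sum_{i,j}\mathcal S_{ij}f_{ij},\qquad\mathcal S_{ij}=\mathbb E_{c,c'}S_{ic,jc'}\,\partial_{\mathbf e_{ic}}\partial_{\mathbf e_{jc'}}. \tag{10}$$

With $\mathbf e$ and $\mathbf e'$ ranging over $\{\pm\mathbf e_{tc}:t\in I,\ c\in[m]\}$, put

$$\Lambda=\frac1m\sum_{\mathbf e}\partial_{\mathbf e},\qquad|\nabla u|^2=\frac1m\sum_{\mathbf e}(\partial_{\mathbf e}u)^2,\qquad|\nabla^2u|^2=\frac1{m^2}\sum_{\mathbf e,\mathbf e'}(\partial_{\mathbf e}\partial_{\mathbf e'}u)^2 .$$

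The operator $H_\tau=\exp(\tau\Lambda)$ is convolution with a probability measure. Since $\Lambda(u^2)-2u\Lambda u=|\nabla u|^2$, the derivative of $H_t((H_{\tau-t}u)^2)$ in $t$ is $H_t|\nabla H_{\tau-t}u|^2$. By Jensen's inequality this is at least $|\nabla H_\tau u|^2$. Integration gives the first inequality below, and applying it twice with $\tau/2$ gives the second:

$$|\nabla H_\tau u|^2\le\tau^{-1}H_\tau(u^2),\qquad|\nabla^2H_\tau u|^2\le4\tau^{-2}H_\tau(u^2). \tag{11}$$

On a character $\chi$, the operator $\Lambda$ has eigenvalue $-\nu$, where $\nu=\sum_{t\in I}\nu_t$ and $\nu_t=\mathbb E_c|\chi(\mathbf e_{tc})-1|^2\le4$. Moreover,

$$\mathbb E_a|\hat f_{ij}(\chi)|^2=|\hat f(\chi)|^2\prod_{t\in I\setminus\{i,j\}}(1-\nu_t/4)\le|\hat f(\chi)|^2e^{2-\nu/4}.$$

Hence the part of $\Theta$ on characters with $\nu>d$ has $L^2$ norm at most $eK^2e^{-d/8}$. For $\nu\le d$, Taylor's theorem gives $|1-\int e^{-\tau\nu}\,\mathrm d\kappa_{10d}(\tau)|\le e^{-d}$. So $\Theta-\int H_\tau\Theta\,\mathrm d\kappa_{10d}(\tau)$ has $L^2$ norm at most $10K^2e^{-d/8}$ and supremum at most $3K^2$. For a suitable integer $d=O(p\log K)$, its $L^p$ norm is at most 1. Consequently there is $\tau\ge1/(400d^2)$ such that $u=H_\tau\Theta$ satisfies

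$$\|u\|_p\le\|\Theta\|_p\le1+2\|u\|_p. \tag{12}$$

*Bounding $u$.* Write $p=2r$, $u_1=u^r$, and $u_2=u^{r-1}$. As $0\le H_\tau f_{ij}\le1$, taking adjoints in (10) gives

$$\|u\|_p^p\le\sum_{i,j}\|\mathcal S_{ij}^*(u_1u_2)\|_1 .$$

For $\partial=\partial_{-\mathbf e_{ic}}$ and $\partial'=\partial_{-\mathbf e_{jc'}}$, the product rule reads

$$
\begin{aligned}
\partial\partial'(u_1u_2)={}&\partial u_1\,\partial'u_2+\partial'u_1\,\partial u_2+(u_1+\partial u_1+\partial'u_1)\,\partial\partial'u_2\\
&+(u_2+\partial u_2+\partial'u_2)\,\partial\partial'u_1+\partial\partial'u_1\;\partial\partial'u_2 .
\end{aligned}
$$

In every expanded term but the last, one of $c$ and $c'$ occurs in only one factor. Average that factor against $S_{ic,jc'}$ over this index, and use (7). Difference operators have norm at most 2, so by Cauchy–Schwarz the term contributes at most $Cm^{-1/2}\|u_1\|_2\|u_2\|_2$. Applying Cauchy–Schwarz also to the sum of the last terms, we find

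$$\|u\|_p^p\le CK^2m^{-1/2}\|u\|_p^{p-1}+\|\nabla^2u_1\|_2\,\|\nabla^2u_2\|_2. \tag{13}$$

Let $2\le t\le r$ be an integer. If $|u|$ is largest at $y$ among the four points $y$, $y+\mathbf e$, $y+\mathbf e'$, $y+\mathbf e+\mathbf e'$, then the mean value theorem gives, at $y$,

$$|\partial_{\mathbf e}\partial_{\mathbf e'}(u^t)|\le3t^2\big(|u|^{t-1}|\partial_{\mathbf e}\partial_{\mathbf e'}u|+|u|^{t-2}|\partial_{\mathbf e}u|\,|\partial_{\mathbf e'}u|\big).$$

The other three cases reduce to this one by translating $y$ and changing the signs of $\mathbf e$ and $\mathbf e'$. Squaring and summing, and then using Hölder's inequality, (11), and (12), we obtain

$$\|\nabla^2(u^t)\|_2^2\le Ct^4\,\mathbb E\big[u^{2t-2}|\nabla^2u|^2+u^{2t-4}|\nabla u|^4\big]\le Cp^4\tau^{-2}\|u\|_p^{2t-4}\|\Theta\|_p^4 .$$

Since $K^2m^{-1/2}=K^{-3}$, inequality (13) shows that either $\|u\|_p\le1$ or $\|u\|_p^5\le Cp^4\tau^{-2}\|\Theta\|_p^4$. In both cases, (12) gives $\|\Theta\|_p\le Cp^4\tau^{-2}$. □

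### 4.3. Testing a bounded function

The function $f$ in the next lemma does not depend on $a$. The two sets may depend on $a$ in any manner.

**Lemma 5.** *Fix $I$ and $f:\mathbb G\to[0,1]$, and let $\log K\le T\le K$. With $h$ uniform on $\{0,1\}^I$, put $X(a,z)=\mathbb E_h[Wf(z+h^a)]$. For all $\Omega,\Omega'\subseteq[m]^I\times\mathbb G$,*

$$\mathbb E[1_\Omega X]\ge-T^C\big(\Pr(\Omega)+\mathbb E[f1_{\Omega'}]\big)-CK^2\,\mathbb E\big[1_\Omega(a,z)\,f(z+h^a)\,1\{(a,z+h^a)\notin\Omega'\}\big]-K^Ce^{-T}.$$

**Proof.** Split $h$ into $h_L$ and $h_R$, and use the operators $N^\sigma_{ic}$ with $J=I_R$. Define

$$Y_{ic}=\sum_j\mathsf E_j\psi_{ic,j},\qquad Z^\sigma_{ic}=N^\sigma_{ic}f+\sigma\theta Y_{ic}.$$

These functions depend on $a$ only through its coordinates in $I_R$. We have $|Z^\sigma_{ic}|\le2K$, and (7) gives $\mathbb E_c|Y_{ic}|\le10K/\sqrt m$ at every point. By definition,

$$\mathbb E_{h_R}\Big[\Big(\prod_j(1+\sigma\theta S_{ic,ja_j}s_j)-1\Big)f(y+h_R^a)\Big]=Z^\sigma_{ic}(y)+\sigma\theta\sum_j\Delta_j\psi_{ic,j}(a,y). \tag{14}$$

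Set $y=z+h_L^a$, $c=a_i$, and $\sigma=s_i$, then sum over $i$ and average over $h_L$. This shows that the first sum in (8) contributes $X_L+\theta\sum_{i,j}\Delta_j\varphi_{ij}$ to $X$, where

$$X_L=\mathbb E_{h_L}\sum_iZ^{s_i}_{ia_i}(z+h_L^a).$$

Define $X_R$ symmetrically. Since $\Delta_i+\Delta_j-1=\Delta_i\Delta_j-\mathsf E_i\mathsf E_j$,

$$X=X_L+X_R+\theta\Big(\sum_{i,j}\Delta_i\Delta_j\varphi_{ij}-\Theta\Big). \tag{15}$$

Apply Lemma 4 with $p=2\lceil T\rceil$. There is a number $b$ with $2\le b\le T^C$ such that each function in that lemma exceeds $b-1$ in absolute value with probability at most $e^{-T}$. The last term of (15) therefore contributes at least $-2b\Pr(\Omega)-K^Ce^{-T}$. By symmetry, it remains to treat $X_L$.

The point $y=z+h_L^a$ is uniform and independent of $(a,h_L)$. The left side of (14) is at least $-1$. Hence, except with probability $Kme^{-T}$,

$$Z^\sigma_{ic}(y)\ge-b\qquad\forall(i,c,\sigma). \tag{16}$$

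Let $\xi(t)=b(1-e^{-t/b})$. Every bounded random variable $Z$ satisfies $\mathbb Ee^{-Z/b}\le\exp(-\mathbb E\xi(Z)/b)$. Given $y$, $h_L$, and the coordinates of $a$ in $I_R$, the variables $a_i$ for $i\in I_L$ are independent and uniform. By Markov's inequality, except with probability $e^{-T}$,

$$\sum_iZ^{s_i}_{ia_i}(y)\ge\sum_i\mathbb E_c\,\xi\big(Z^{s_i}_{ic}(y)\big)-bT. \tag{17}$$

We bound the right side pointwise. For the given $a$, let $f'=f\,1_{\Omega'}(a,\cdot)$ and $f''=f-f'$. As $\omega\ge-K$ and $f''\ge0$,

$$Z^\sigma_{ic}(y)\ge N^\sigma_{ic}f'(y)-K\,\mathbb E_{h_R}f''(y+h_R^a)-|Y_{ic}(y)| .$$

The function $t\mapsto\xi(\max\{t,-b\})$ is nondecreasing, is 3-Lipschitz, and is at least $t-t^2$. So (16) and (17) imply that

$$\sum_iZ^{s_i}_{ia_i}(y)\ge-bT-1-\sum_{i,\sigma}\Big(|\mathbb E_cN^\sigma_{ic}f'(y)|+\mathbb E_c\big(N^\sigma_{ic}f'(y)\big)^2\Big)-3K^2\,\mathbb E_{h_R}f''(y+h_R^a).$$

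Multiply by $1_\Omega(a,z)$ and take expectations. Lemma 1(c) applies for each $a$, so the sum over $(i,\sigma)$ costs at most

$$2K^{-1}\Pr(\Omega)^{1/2}\|f'\|_2+4\|f'\|_2^2,$$

where $\|f'\|_2^2\le\mathbb E[f1_{\Omega'}]$. The term in $f''$ gives the middle term of the assertion. Failures of (16) or (17) cost at most $K^Ce^{-T}$. □

The exponent $1/4$ enters at this last step. Each of the $K$ rows has a nonlinear remainder with second moment of order $\theta^4$, and $K\theta^4=1$.

### 4.4. Testing a product

The factors that arise from a linearization can have very small means, so we need an estimate relative to those means. We obtain it by choosing $I$ at random. Random restrictions play a similar flattening role in [8].

**Lemma 6.** *Let $g:\{0,1\}^J\to[0,1]$ have mean $\bar g$. Let $I$ contain each element of $J$ independently with probability $\rho$, and put $g_I=\mathbb E[g\mid h_I]$. If $p\ge2$ is even, $T\ge1$, and $p^2\rho^{2/p}T\le1$, then for all $M\ge1$,*

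$$\mathbb E_{I,h}\big[g_I\,1\{g_I>M\bar g\}\big]\le eM^{1-p}\bar g+e^{-T}.$$

**Proof.** We may assume that $\bar g\ge e^{-T}$. Put $\sigma=p\rho^{2/p}\le1$. Using hypercontractivity, Minkowski's inequality over $I$, and hypercontractivity again, we obtain

$$\big(\mathbb E_{I,h}\,g_I^p\big)^{2/p}\le\Big(\mathbb E_I\Big(\sum_{U\subseteq I}p^{|U|}\hat g(U)^2\Big)^{p/2}\Big)^{2/p}\le\sum_U\sigma^{|U|}\hat g(U)^2\le\|g\|_{1+\sigma}^2\le\bar g^{\,2-2\sigma}.$$

Hence $\mathbb Eg_I^p\le\bar g^{\,p}e^{p\sigma T}\le e\,\bar g^{\,p}$, and the assertion follows. □

**Theorem 2.** *For each $0<\varepsilon<1$ there is $\delta>0$ such that the following holds for all large $K$, with $T=K^\delta$. Let $a\in[m]^V$, $z\in\mathbb G$, and $h\in\{0,1\}^V$ be independent and uniform. Independently, let $I$ contain each element of $V$ independently with probability $\rho=K^{-\varepsilon}$. Then all functions $\alpha:[m]^V\times\mathbb G\to[0,1]$ and $\beta:\mathbb G\to[0,1]$ satisfy*

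$$\mathbb E[\alpha(a,z)\beta(z+h^a)W]\ge-K^{2\varepsilon}\,\mathbb E[\alpha(a,z)\beta(z+h^a)]-e^{-T/2}.$$

**Proof.** Let $v=\mathbb E[\alpha(a,z)\beta(z+h^a)]$, $M=K^\varepsilon$, and $p=2\lceil2/\varepsilon\rceil$. We take $\delta<2\varepsilon/p$. Assign each element outside $I$ to $J_1$ or $J_2$ by a fair coin. Suppressing the dependence on $a$, define

$$A(z)=\mathbb E_{h_{J_1}}\alpha(a,z-h_{J_1}^a),\qquad B(y)=\mathbb E_{h_{J_2}}\beta(y+h_{J_2}^a),$$

$$\bar A(y)=\mathbb E_{h_I}A(y-h_I^a),\qquad\bar B(z)=\mathbb E_{h_I}B(z+h_I^a).$$

Fix the partition $(I,J_1,J_2)$, and write $y=z+h_I^a$. By translation invariance, the quantity to be bounded is $\mathbb E[A(z)B(y)W]$, and $v=\mathbb E[A\bar B]=\mathbb E[\bar AB]$. Put

$$\eta_1=\mathbb E\big[A(z)B(y)1\{B(y)>M\bar B(z)\}\big],\qquad\eta_2=\mathbb E\big[A(z)B(y)1\{A(z)>M\bar A(y)\}\big].$$

Let $\lambda$ and $\mu$ range over the powers of two in $[e^{-T},1]$, of which there are at most $2T$. Set $f_\lambda=\min\{B/(M\lambda),1\}$ and $X_\lambda=\mathbb E_{h_I}[Wf_\lambda(y)]$. Define

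$$\Omega_{\lambda\mu}=\{(a,z):\lambda/2<\bar B(z)\le\lambda,\ \ \mu/2<A(z)\le\mu,\ \ X_\lambda<0\},$$

$$\Omega'_\mu=\{(a,y):\bar A(y)\ge\mu/(2M)\}.$$

Recall that $W\ge-K^2$. The pairs $(a,z)$ with $A(z)$ or $\bar B(z)$ below all of these intervals contribute at least $-K^2e^{-T}$. On the remaining pairs, replace $B$ by $M\lambda f_\lambda$, where $\lambda/2<\bar B(z)\le\lambda$. This costs at most $K^2\eta_1$. Therefore

$$\mathbb E[A(z)B(y)W]\ge\sum_{\lambda,\mu}M\lambda\mu\,\mathbb E[1_{\Omega_{\lambda\mu}}X_\lambda]-K^2\eta_1-K^2e^{-T}.$$

The function $f_\lambda$ depends on $a$ only through its coordinates in $J_2$. So Lemma 5 applies after conditioning on the coordinates outside $I$. Its three terms are controlled by

$$\lambda\mu\Pr(\Omega_{\lambda\mu})\le4v,\qquad\lambda\mu\,\mathbb E[f_\lambda1_{\Omega'_\mu}]\le2v,$$

$$M\lambda\mu\,\mathbb E\big[1_{\Omega_{\lambda\mu}}(a,z)f_\lambda(y)1\{(a,y)\notin\Omega'_\mu\}\big]\le2\eta_2 .$$

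The last bound holds because the event implies $A(z)>\mu/2>M\bar A(y)$. We conclude that

$$\mathbb E[A(z)B(y)W]\ge-T^CMv-T^CK^2(\eta_1+\eta_2)-K^Ce^{-T}. \tag{18}$$

Now average over the partition. For $\eta_1$, condition on $(a,J_1,z)$, which determines $A(z)$ and $\bar B(z)$. The set $I$ is then a random subset of $V\setminus J_1$ with rate at most $2\rho$. Lemma 6 applies to $h\mapsto\beta(z+h^a)$ on $\{0,1\}^{V\setminus J_1}$. For $\eta_2$, condition on $(a,J_2,y)$ and apply it to $h\mapsto\alpha(a,y-h^a)$ on $\{0,1\}^{V\setminus J_2}$. Since $M^{p-1}\ge K^3$, each of $\eta_1$ and $\eta_2$ has mean at most $eK^{-3}v+e^{-T}$. The constant $C$ in (18) is absolute, so the result follows when $\delta$ is sufficiently small. □

### 4.5. The lower bound

We can now prove the main result.

**Theorem 3.** *For every $\varepsilon>0$ there is $\delta>0$ such that the following holds for all sufficiently large even $k$. There is a matrix $Q$ of order $n\le k^{12}$, with entries in $\{0,\pm1\}$, for which every linearization $P$ of $q$ of size at most $\exp(k^\delta)$ has a node with a free set $F$ of size $k$ and center $x^\circ$ satisfying*

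$$\|Q_F\|\le8k^{3/2}\qquad\text{and}\qquad\min\{\zeta:(x^\circ,\zeta,w)\in P\}\le q(x^\circ)-k^{7/4-\varepsilon}.$$

*For a suitable $l$, the relative gap at this node is at least $k^{1/4-\varepsilon}$.*

**Proof.** Assume that $\varepsilon<1/4$. Let $K=k/2$ and $\varepsilon'=\varepsilon/6$, and take $q$ from (6). Let $T$ be given by Theorem 2 for $\varepsilon'$. Choose $\delta$ so that the size $r_0$ of $P$ satisfies $r_0+1\le e^{T/8}$. Put $\Gamma=K^{7/4-5\varepsilon'}$, which exceeds $10K^{3/2}$.

*The nodes.* Identify the coordinates of $z\in\mathbb G$ with integers in $\{0,\dots,4K\}$. Let $x(z)$ be the binary point in which exactly the first $z_{jc}$ variables of each slot $(j,c)$ equal 1. Call $(a,z)$ *regular* if $S^a$ satisfies the bound in Lemma 1(a) and $z_{ja_j}<4K$ for all $j$. At least a quarter of all pairs are regular.

For a regular pair, free variable number $z_{ja_j}+1$ in each selected slot, and fix the other variables as in $x(z)$. This node has $k$ free variables, its binary points are $x(z+h^a)$ for $h\in\{0,1\}^V$, and $\|Q_F\|\le20K^{3/2}\le8k^{3/2}$. On the node,

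$$q=q(x^\circ)+(\text{a linear form in }s)-\tfrac12\sum_{i\in L,\,j\in R}S^a_{ij}s_is_j. \tag{19}$$

*A factorization.* Suppose that $\zeta\ge q(x^\circ)-\Gamma$ on $P\cap\{x=x^\circ\}$ for every regular pair. By linear programming duality, $\zeta-q(x^\circ)+\Gamma$ equals on $P$ the sum of a linear form in $x-x^\circ$, a nonnegative constant, and a nonnegative combination of the $r_0$ slacks.

For each $y\in\mathbb G$, choose one point of $P$ with $x=x(y)$ and $\zeta=q(x(y))$. Let $\beta_r(y)$ be its $r$th slack, and put $\beta_0=1$. Evaluating the identity at these points and dividing by $\Gamma$, we obtain multipliers $\alpha_r(a,z)\ge0$ with

$$\Xi(a,z,h):=\sum_{r=0}^{r_0}\alpha_r(a,z)\beta_r(z+h^a)=1+(\text{a linear form in }s)-\frac1{2\Gamma}\sum_{i\in L,\,j\in R}S^a_{ij}s_is_j .$$

For the other pairs, set all $\alpha_r=0$, so that $\Xi=0$. Since $\Xi\ge0$, adding its values at $s$ and $-s$ shows that $\Xi\le4$. With $I$ distributed as in Theorem 2, (9) gives

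$$\mathbb E\,\Xi\le1,\qquad\mathbb E[\Xi W]\le-\frac{\theta K^{2-2\varepsilon'}}{8\Gamma}=-\frac{K^{3\varepsilon'}}8. \tag{20}$$

*Bounded factors.* The factors $\alpha_r$ and $\beta_r$ may be arbitrarily large, so we hash their exponents, as in randomized equality testing. Write $\alpha_r=2^{u_r}\alpha_r'$ and $\beta_r=2^{v_r}\beta_r'$, where $u_r$ and $v_r$ are integer-valued and $\alpha_r'$ and $\beta_r'$ take values in $\{0\}\cup(1/2,1]$. As $\Xi\le4$, every nonzero product in $\Xi$ has $u_r+v_r\le3$.

Choose an integer $d$ with $e^{T/4}\le2^d\le2e^{T/4}$. Let $\pi$ assign independent uniform values in $[2^d]$ to the finitely many relevant integers, and put

$$\Xi'=\sum_{r=0}^{r_0}\ \sum_{t=-d}^{3}2^t\ \mathbb E_\pi\sum_{o=1}^{2^d}\Big(\alpha_r'\,1\{\pi(t-u_r)=o\}\Big)\Big(\beta_r'\,1\{\pi(v_r)=o\}\Big).$$

The inner expectation equals $\alpha'_r\beta'_r$ if $u_r+v_r=t$, and $2^{-d}\alpha'_r\beta'_r$ otherwise. Hence

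$$|\Xi-\Xi'|\le17(r_0+1)2^{-d}\le17e^{-T/8}.$$

Moreover, $\Xi'$ is a nonnegative combination of products of the type in Theorem 2, with total weight at most $16(r_0+1)2^d\le32e^{3T/8}$. That theorem and (9) yield

$$\mathbb E[\Xi W]\ge-K^{2\varepsilon'}\big(1+17e^{-T/8}\big)-32e^{-T/8}-34K^2e^{-T/8}.$$

This contradicts (20) for large $K$.

*The gap.* Thus some regular node admits $\zeta<q(x^\circ)-\Gamma$ at its center, and $\Gamma\ge k^{7/4-\varepsilon}$. Choose $l$ to cancel the linear form in (19). On the binary points of the node, the objective then differs from its value at $x^\circ$ by at most $5K^{3/2}$. The relative gap is at least $(\Gamma-5K^{3/2})/(10K^{3/2})$, which exceeds $k^{1/4-\varepsilon}$ for large $k$. □

## 5. Conclusions

Tailoring a linearization to the quadratic objective can do more than recover the level-1 RLT bound. Squaring the linear functions in Glover's products lowers the worst-case exponent of the relative gap from $1/2$ to $1/4$, at all nodes at once. No linearization of polynomial size that serves all linear terms lowers it further. In particular, re-solving a semidefinite relaxation at each node can be stronger by a polynomial factor than every such linearization prepared in advance.

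The exponent is sharp as a function of the number $k$ of free variables. Our instances have many more fixed variables than free ones, so the best exponent as a function of $n$ is only shown to lie between $1/48$ and $1/4$. Theorem 3 also leaves open formulations chosen after the linear term is known, formulations with additional integer variables, and restricted branching orders. Finally, the guarantees concern the worst case, and the computational behavior of Problem GS remains to be tested.

## References

[1] W. Adams, R. Forrester, F. Glover, Comparisons and enhancement strategies for linearizing mixed 0-1 quadratic programs, Discrete Optim. 1 (2004) 99–120.

[2] W. Adams, H. Sherali, A tight linearization and an algorithm for zero-one quadratic programming problems, Management Sci. 32 (1986) 1274–1290.

[3] N. Alon, A. Naor, Approximating the cut-norm via Grothendieck's inequality, SIAM J. Comput. 35 (2006) 787–803.

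[4] A. Ben-Tal, A. Nemirovski, On polyhedral approximations of the second-order cone, Math. Oper. Res. 26 (2001) 193–205.

[5] A. Billionnet, S. Elloumi, Using a mixed integer quadratic programming solver for the unconstrained quadratic 0-1 problem, Math. Programming 109 (2007) 55–68.

[6] N. Boland, S. Dey, T. Kalinowski, M. Molinaro, F. Rigterink, Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions, Math. Programming 162 (2017) 523–535.

[7] G. Braun, S. Fiorini, S. Pokutta, D. Steurer, Approximation limits of linear programs (beyond hierarchies), Math. Oper. Res. 40 (2015) 756–772.

[8] S. Chan, J. Lee, P. Raghavendra, D. Steurer, Approximate constraint satisfaction requires large LP relaxations, J. ACM 63 (2016), Article 34.

[9] H. Fawzi, On polyhedral approximations of the positive semidefinite cone, arXiv:1811.09649, 2018.

[10] F. Glover, Improved linear integer programming formulations of nonlinear integer problems, Management Sci. 22 (1975) 455–460.

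[11] P. Kothari, R. Meka, P. Raghavendra, Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs, in: Proceedings of the 49th ACM Symposium on Theory of Computing, 2017, pp. 590–603.

[12] J. Luedtke, M. Namazifar, J. Linderoth, Some results on the strength of relaxations of multilinear functions, Math. Programming 136 (2012) 325–351.

[13] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, New York, 2014.

[14] R. O'Donnell, T. Schramm, Sherali–Adams strikes back, arXiv:1812.09967, 2018.

[15] N. Pelleriti, S. Pokutta, Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, arXiv:2612.35578, 2026.

[16] I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, Ann. Probab. 22 (1994) 1679–1706.

[17] G. Pisier, Grothendieck's theorem, past and present, Bull. Amer. Math. Soc. 49 (2012) 237–323.

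[18] H. Sherali, W. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, SIAM J. Discrete Math. 3 (1990) 411–430.

[19] R. Stubbs, S. Mehrotra, A branch-and-cut method for 0-1 mixed convex programming, Math. Programming 86 (1999) 515–532.

[20] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, J. Comput. System Sci. 43 (1991) 441–466.
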